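\documentclass{amsart}

\begin{document}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\title[Superadditivity of weighted products of eigenvalues]{Superadditivity of weighted products of eigenvalues: the gap between commuting and arbitrary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\psi_w(A)=\prod_j\lambda_j(A)^{w_j}$, where the exponents are positive and the eigenvalues are ordered decreasingly. Frank, Klotz and Lasarow asked when $\psi_w$ is superadditive on the non-negative Hermitian $n\times n$ matrices, and when it is superadditive on the diagonal ones. We give a common explicit answer if $n\le3$ or if the exponents decrease. For every $n\ge4$ the two answers differ. In fact, there is no number $K$ depending only on $n$ such that superadditivity of $\psi_w$ on diagonal matrices implies superadditivity of $\psi_w^K$ on all matrices. For orders at most $n$ and exponents whose ratios are at most $R\ge2$, the least such $K$ is $\min\{n^{1/2},R^{1/3}\}$, up to constant factors and powers of $\log R$.
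\end{abstract}

\maketitle

\section{Introduction}

Minkowski's determinant inequality says that $\det^{1/n}$ is superadditive on the cone $\mathcal M^\geq$ of non-negative Hermitian $n\times n$ matrices. The subject of this paper is what remains of it when the eigenvalues $\lambda_1(A)\ge\ldots\ge\lambda_n(A)$ carry different exponents. For $w\in(0,+\infty)^n$ put $|w|=\sum_jw_j$ and
\[
 \psi_w(A)=\prod_{j=1}^n\lambda_j(A)^{w_j},\qquad g_w(x)=\psi_w(\diag(x_1,\ldots,x_n)),
\]
where $A\in\mathcal M^\geq$ and $x\in[0,+\infty)^n$. Thus $\psi_w$ is superadditive if
\begin{equation}\label{f1.1}
 \psi_w(A+B)\ge\psi_w(A)+\psi_w(B)
\end{equation}
for all $A,B\in\mathcal M^\geq$, and $g_w$ is superadditive if \eqref{f1.1} holds whenever $A$ and $B$ commute. M.~Frank, L.~Klotz and A.~Lasarow derived the following result from an extremal problem of prediction theory. (They list the exponents of $\psi_w$ in the opposite order.) The case $|w|=1$ also occurs in the work of J.-C.~Bourin and F.~Hiai on anti-norms, cf.~\cite[Ex.~3.10]{BH}.

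\begin{thm}\label{t1.1} {\rm \cite[Prop.~5.11]{FKL}}
Let $w_1\le\ldots\le w_n$. Each of the functions $\psi_w$ and $g_w$ is superadditive if and only if $|w|\ge1$.
\end{thm}

Directly after this proposition, the description of all $w$ for which $\psi_w$, respectively $g_w$, is superadditive is left as an open problem. The extremal representations of \cite{FKL} produce concave functions, and no positive power of $\psi_w$ is concave unless the exponents increase. So other methods are needed. Our first result solves the problem in two cases. Let $w^\downarrow$ be the decreasing rearrangement of $w$, and set
\[
 E(w)=\sum_{j=1}^nw_j\log_2\Bigl(1+\frac{w_{n+1-j}}{w_j}\Bigr),\qquad
 \Phi(x,y)=\begin{cases}x+y-E(x,y),&x>y,\\0,&x\le y.\end{cases}
\]

\begin{thm}\label{t1.2}
\begin{itemize}
\item[(i)] If $E(w^\downarrow)\ge1$, then $\psi_w$ is superadditive. For $w_1\ge\ldots\ge w_n$, each of $\psi_w$ and $g_w$ is superadditive if and only if $E(w)\ge1$.
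\item[(ii)] For $n\in\{2,3\}$ and arbitrary $w$, each of $\psi_w$ and $g_w$ is superadditive if and only if $|w|\ge1+\max_{i<j}\Phi(w_i,w_j)$.
\end{itemize}
\end{thm}

For example, $(\lambda_1^2\lambda_2)^p$ is superadditive on $2\times2$ matrices exactly for $(27/4)^p\ge2$.

In Theorems \ref{t1.1} and \ref{t1.2} it is enough to test \eqref{f1.1} on commuting matrices. The corresponding principle for concavity holds for all symmetric functions of the eigenvalues, cf.~\cite{D} and \cite[Prop.~3.2]{BH}. For superadditivity it is known to fail for the trace functions $\tr f(A)$ with $f$ superadditive but not convex, cf.~the remark after \cite[Cor.~3.11]{BH}. That example does not apply to the homogeneous functions $\psi_w$. We show that for them the principle fails from order four on. Since $\psi_w(A+B)\ge\psi_w(A)$ always holds, the bound $1+\varepsilon$ below cannot be replaced by $1$.

\begin{thm}\label{t1.3}
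Let $n\ge4$ and $\varepsilon>0$. There exist $w\in(0,+\infty)^n$ and real positive definite $n\times n$ matrices $A,B$ such that $g_w$ is superadditive, whereas
\[
 \psi_w(A)=\psi_w(B)=1\quad\mbox{and}\quad\psi_w(A+B)<1+\varepsilon .
\]
\end{thm}

For such $w$ the power $\psi_w^K=\psi_{Kw}$ is not superadditive as long as $(1+\varepsilon)^K\le2$. This leads to a quantitative question. Put $R(w)=\max_jw_j/\min_jw_j$. Let $K(n,R)$ be the least $K$ such that, for all $w$ with at most $n$ entries and $R(w)\le R$, superadditivity of $g_w$ implies superadditivity of $\psi_w^K$.

\begin{thm}\label{t1.4}
There are absolute constants $c_1,c_2>0$ such that for all $n\in\mathbb N$ and $R\ge2$,
\[
 c_1\,\frac{\min\{n^{1/2},R^{1/3}\}}{(\log R)^2}\le K(n,R)\le c_2\,\min\{n^{1/2},R^{1/3}\}\,(\log R)^5 .
\]
\end{thm}

In particular, the best power that works in all dimensions is $R^{1/3+o(1)}$ as $R\to+\infty$. By Theorem \ref{t1.3}, the factor $(\log R)^5$ cannot be replaced by a constant. We do not determine the optimal logarithmic factors, and we give no explicit criterion for non-monotone $w$ if $n\ge4$.

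Section 2 expresses superadditivity through an extremal problem. Theorem \ref{t1.2} is proved in Section 3, and Theorem \ref{t1.3} in Section 4. Sections 5 and 6 contain the lower and the upper bound of Theorem \ref{t1.4}. Section 7 translates the results into statements on prediction error matrices.

\section{Preliminaries and an extremal problem}

A \emph{pair} of order $n$ consists of two positive definite $n\times n$ matrices $A,B$. It is called diagonal if both matrices are diagonal. With a pair we associate the vectors $a,b,d\in[0,+\infty)^n$ given by
\[
 a_j=\log\frac{\lambda_j(A+B)}{\lambda_j(A)},\qquad b_j=\log\frac{\lambda_j(A+B)}{\lambda_j(B)},\qquad d=a+b .
\]
Here $\log$ is the natural logarithm. For $\theta\in(0,1)$ let $H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$, and define
\[
 \mu_\theta(w)=\inf\langle w,\theta a+(1-\theta)b\rangle,\qquad \mu(w)=\inf\langle w,d\rangle,\qquad
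 \kappa(w)=\inf_{0<\theta<1}\frac{\mu_\theta(w)}{H(\theta)} .
\]
The first two infima run over all pairs of order $n$. If only diagonal pairs are admitted, we write $\tilde\mu_\theta$, $\tilde\mu$, $\tilde\kappa$. All these functions are positively homogeneous and increasing in $w$, and a tilde does not decrease them. The $j$-th largest entry of a vector $x$ is denoted by $x_{[j]}$.

\begin{lem}\label{l2.1}
The function $\psi_w$ is superadditive if and only if $\kappa(w)\ge1$, and $g_w$ is superadditive if and only if $\tilde\kappa(w)\ge1$.
\end{lem}

\begin{proof}
By continuity it suffices to test \eqref{f1.1} on pairs, where it reads $e^{-\langle w,a\rangle}+e^{-\langle w,b\rangle}\le1$. Now use $\log(e^{-x}+e^{-y})=\max_{0<\theta<1}\bigl(H(\theta)-\theta x-(1-\theta)y\bigr)$.
\end{proof}

We shall see in \eqref{f3.2} that $\kappa(w)>0$. Hence, by homogeneity,
\begin{equation}\label{f2.1}
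 K(n,R)=\sup\{\tilde\kappa(w)/\kappa(w): w \mbox{ has at most $n$ entries},\ R(w)\le R\}.
\end{equation}
In the next lemma, primes on $a,b$ refer to the pair carrying the same primes.

\begin{lem}\label{l2.2}
\begin{itemize}
\item[(i)] Let $(A',B')$ and $(A'',B'')$ be pairs. For large $s$ the pair $(sA'\oplus A'',sB'\oplus B'')$ has the vectors $a=(a',a'')$ and $b=(b',b'')$.
\item[(ii)] For every pair $(A,B)$ of order $n$ and $1\le k<n$ there is a pair $(A'',B'')$ of order $n-k$ with $a''_j\le a_{k+j}$ and $b''_j\le b_{k+j}$ for all $j$. It can be chosen diagonal if $(A,B)$ is diagonal.
\item[(iii)] If $w=(w',w'')$ and $\max_jw'_j\le\min_jw''_j$, then $\kappa(w)\ge\kappa(w')+\kappa(w'')$.
\end{itemize}
\end{lem}

\begin{proof}
(i) For large $s$, the eigenvalues of the first block exceed those of the second block in both matrices and in their sum.

(ii) Let $V$ be spanned by orthonormal eigenvectors for the $n-k$ smallest eigenvalues of $A+B$. In the diagonal case take coordinate vectors. Let $A'',B''$ be the compressions of $A,B$ to $V$. Then $\lambda_j(A''+B'')=\lambda_{k+j}(A+B)$. The interlacing theorem gives $\lambda_j(A'')\ge\lambda_{k+j}(A)$ and $\lambda_j(B'')\ge\lambda_{k+j}(B)$.

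(iii) Let $w'$ have $k$ entries and keep the notation of (ii). Let $A',B'$ be the Schur complements of $A'',B''$ in $A,B$. They are dominated by the compressions of $A,B$ to $V^\perp$. Hence $\lambda_j(A')\le\lambda_j(A)$ and $\lambda_j(A'+B')\le\lambda_j(A+B)$ for $j\le k$. Choose $m$ between $\max_jw'_j$ and $\min_jw''_j$. Since $\det A=\det A'\det A''$, we have
\[
 \log\frac{\psi_{w'}(A')\psi_{w''}(A'')}{\psi_w(A)}
 =\sum_{j=1}^k(w'_j-m)\log\frac{\lambda_j(A')}{\lambda_j(A)}+\sum_{j=1}^{n-k}(w''_j-m)\log\frac{\lambda_j(A'')}{\lambda_{k+j}(A)} ,
\]
and every term on the right is non-negative. Also $\psi_w(A+B)\ge\psi_{w'}(A'+B')\psi_{w''}(A''+B'')$. Therefore $\langle w,a\rangle\ge\langle w',a'\rangle+\langle w'',a''\rangle$, and likewise for $b$. Thus $\mu_\theta(w)\ge\mu_\theta(w')+\mu_\theta(w'')$ for all $\theta$.
\end{proof}

\section{Decreasing exponents and orders two and three}

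For $x,y>0$ put
\[
 h(x,y)=\min_{0<u<1}\bigl(-x\log u-y\log(1-u)\bigr)=x\log\Bigl(1+\frac yx\Bigr)+y\log\Bigl(1+\frac xy\Bigr).
\]

\begin{lem}\label{l3.1}
If $v=w^\downarrow$, then $\mu_\theta(w)\ge\sum_{j=1}^nh(\theta v_j,(1-\theta)v_{n+1-j})$.
\end{lem}

\begin{proof}
We use the theorem of Gel'fand and Naimark \cite[Thm.~III.4.5]{Bh}: for invertible $X,Y$ the vector $(\log\sigma_j(XY)-\log\sigma_j(Y))_j$ is majorized by $(\log\sigma_j(X))_j$, where the $\sigma_j$ are the decreasingly ordered singular values.

Given a pair, let $C=A+B$ and $U=C^{-1/2}AC^{-1/2}$. Denote the eigenvalues of $U$ by $1>u_1\ge\ldots\ge u_n>0$. The choice $X=U^{1/2}$, $Y=C^{1/2}$ shows that $a$ is majorized by $(-\log u_j)_j$. So $a$ is a convex combination of permutations of that vector, and the rearrangement inequality yields $\langle w,a\rangle\ge-\sum_jv_j\log u_j$. Replacing $U$ by $I-U$ we get $\langle w,b\rangle\ge-\sum_jv_{n+1-j}\log(1-u_j)$. The assertion follows from the definition of $h$.
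\end{proof}

Taking $w=(1,\ldots,1)$ and $\theta=1/2$, we see that every pair of order $n$ satisfies
\begin{equation}\label{f3.1}
 d_1+\ldots+d_n\ge2n\log2\ge n .
\end{equation}

The following scalar inequality is known in information theory, where it compares a binary symmetric channel with an erasure channel, cf.~\cite[Cor.~2]{GNSW}. We recall its derivation.

\begin{lem}\label{l3.2}
For $x,y>0$ and $\theta\in(0,1)$,
\[
 h(\theta x,(1-\theta)y)+h(\theta y,(1-\theta)x)\ge h(x,y)H(\theta)/\log2 .
\]
\end{lem}

\begin{proof}
By homogeneity and symmetry let $x+y=1$ and $x\le1/2$, so that $h(x,y)=H(x)$. The left-hand side equals $H(\theta)+H(x)-H(\theta\star x)$, where $\theta\star x=\theta(1-x)+(1-\theta)x$. Let $H^{-1}$ be the inverse of $H$ on $[0,1/2]$. By a lemma of Wyner and Ziv \cite[Lemma 2]{WZ}, the function $t\mapsto H(\theta\star H^{-1}(t))$ is convex on $[0,\log2]$. Its values at the endpoints are $H(\theta)$ and $\log2$. Hence $H(\theta\star x)\le H(\theta)(1-H(x)/\log2)+H(x)$, which is the assertion.
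\end{proof}

\begin{proof}[Proof of Theorem \ref{t1.2}]
(i) Combine the terms with indices $j$ and $n+1-j$ in Lemma \ref{l3.1} by means of Lemma \ref{l3.2}. Since $\sum_jh(v_j,v_{n+1-j})=2E(v)\log2$, we obtain
\begin{equation}\label{f3.2}
 \kappa(w)\ge E(w^\downarrow).
\end{equation}
Now let $w=w^\downarrow$. The numbers $u_j=w_j/(w_j+w_{n+1-j})$ decrease, and $1-u_j=u_{n+1-j}$. For $A=\diag(u_1,\ldots,u_n)$ and $B=I-A$ we therefore have $a_j=b_j=-\log u_j$. Hence $\tilde\kappa(w)\le\tilde\mu_{1/2}(w)/\log2\le E(w)$. Thus $\kappa(w)=\tilde\kappa(w)=E(w)$, and Lemma \ref{l2.1} applies.

(ii) Put $E_0=|w|-\max_{i<j}\Phi(w_i,w_j)$. We show that $\tilde\kappa(w)\le E_0\le\kappa(w)$.

The pair $(I,I)$ gives $\tilde\kappa(w)\le|w|$. Let $i<j$, $w_i>w_j$ and $u=w_i/(w_i+w_j)$. If $j=i+2$, take the pair $(D,I-D)$ with $D=\diag(u,1/2,1-u)$. If $j=i+1$, take $D=\diag(u,1-u)$ instead, and for $n=3$ adjoin the scalar pair $(1,1)$ at the remaining position by Lemma \ref{l2.2}(i). In each case $a=b$ and $\langle w,a\rangle=(|w|-\Phi(w_i,w_j))\log2$. Hence $\tilde\kappa(w)\le E_0$.

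For the other inequality note that $\kappa(w)=w$ in order one, by (i). For $n=2$ use \eqref{f3.2} if $w_1>w_2$, and Lemma \ref{l2.2}(iii) otherwise. Let $n=3$. If $w_1$ is a smallest or $w_3$ a largest entry, Lemma \ref{l2.2}(iii) and the case $n=2$ give $\kappa(w)\ge E_0$. Otherwise there are a largest entry $w_i$ with $i\le2$ and a smallest entry $w_j$ with $j\ge2$. Since $w_i>w_j$, we have $i<j$. Then \eqref{f3.2} gives $\kappa(w)\ge|w|-\Phi(w_i,w_j)\ge E_0$.
\end{proof}

For general $w$, the value $\theta=1/2$ still determines $\kappa$ up to a logarithmic factor.

\begin{lem}\label{l3.3}
If $0<v_j\le w_j$ for all $j$, then
\begin{equation}\label{f3.3}
 \frac1{\kappa(w)}\le\frac{1+\log R(v)}{\mu(w)}+\frac1{|v|}.
\end{equation}
Moreover,
\begin{equation}\label{f3.4}
 \frac{\mu(w)}{3+\log R(w)}\le\kappa(w)\le\frac{\mu(w)}{2\log2}.
\end{equation}
Both relations remain true for $\tilde\kappa,\tilde\mu$ in place of $\kappa,\mu$.
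\end{lem}

\begin{proof}
Since $\mu_\theta=\mu_{1-\theta}$, we may assume $\theta\le1/2$. Then $\mu_\theta(w)\ge\theta\mu(w)$. With $R=R(v)$, Lemma \ref{l3.1} gives
\[
 \tilde\mu_\theta(w)\ge\mu_\theta(w)\ge\mu_\theta(v)\ge\theta|v|\log\Bigl(1+\frac{1-\theta}{\theta R}\Bigr)\ge\theta|v|\log\frac1{\theta R}.
\]
Consequently,
\[
 H(\theta)\le\theta\log\frac e\theta=\theta(1+\log R)+\theta\log\frac1{\theta R}\le\mu_\theta(w)\Bigl(\frac{1+\log R}{\mu(w)}+\frac1{|v|}\Bigr),
\]
which proves \eqref{f3.3}. The pair $(I,I)$ shows that $\mu(w)\le2|w|$, so $v=w$ gives the first inequality in \eqref{f3.4}. The second is obtained from $\theta=1/2$. The same arguments apply to diagonal pairs.
\end{proof}

\section{An example of order four}

Throughout this section let $L\ge4$ and $w=(L,e^L,1,1/L)$.

\begin{lem}\label{l4.1}
We have $\tilde\mu(w)\ge L/2$ and $\tilde\kappa(w)\ge L/(6\log L)$.
\end{lem}

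\begin{proof}
Assume that a diagonal pair with diagonals $x,y$ satisfies $\langle w,d\rangle<L/2$. Put $z=x+y$ and normalize by $z_{[2]}=1$, so that at most one entry of $z$ exceeds $1$. Let $\eta=Le^{-L}/2<1/20$. Then $d_2<\eta$, hence $x_{[2]},y_{[2]}\ge1-\eta$. Let $J$ and $J'$ be index sets of the two largest entries of $x$ and $y$, respectively.

Suppose that $J\cap J'=\emptyset$. Then all four entries of $z$ are at least $1-\eta$. By symmetry we may assume $z_i\le1$ for both $i\in J$. For these two indices $y_i\le\eta$, so $y_{[3]}\le\eta$. It follows that
\[
 \langle w,d\rangle\ge b_3\ge\log\frac{1-\eta}\eta\ge L-\log L\ge\frac L2 ,
\]
a contradiction.

Suppose that $i\in J\cap J'$. Then $z_i\ge2-2\eta>1$, so all other entries of $z$ are at most $1$. Hence $x_{[1]}\le\max\{x_i,1\}\le x_i/(1-\eta)$, and likewise $y_{[1]}\le y_i/(1-\eta)$. We get
\[
 d_1\ge\log\frac{(1-\eta)^2(x_i+y_i)^2}{x_iy_i}\ge\log\bigl(4(1-\eta)^2\bigr)>1 .
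\]
Thus $\langle w,d\rangle>L$, again a contradiction.

So $\tilde\mu(w)\ge L/2$. Applying \eqref{f3.3} with $v=(L,L,1,1/L)$, we obtain
\[
 \frac1{\tilde\kappa(w)}\le\frac{2+4\log L}L+\frac1{2L}\le\frac{6\log L}L .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1.3}]
Let $r=(\frac14-\frac1{2L})^{1/2}$ and
\begin{align*}
 A_0&=\begin{pmatrix}\frac12+\frac1L&r\\r&\frac12\end{pmatrix}\oplus\diag(1-e^{-L},e^{-L}),\\
 B_0&=\begin{pmatrix}\frac12+\frac1L&-r\\-r&\frac12\end{pmatrix}\oplus\diag(e^{-L},1-e^{-L}).
\end{align*}
The first blocks have trace $1+1/L$ and determinant $1/L$. So both matrices have the eigenvalues $1>1-e^{-L}>1/L>e^{-L}$, while $A_0+B_0=\diag(1+2/L,1,1,1)$. For this pair,
\[
 \langle w,a\rangle=L\log(1+2/L)-e^L\log(1-e^{-L})+\log L+1\le5+\log L .
\]

Let $\hat w=(1,\ldots,1,w)$ have $n$ entries, and let $p=6(\log L)/L$. By Lemma \ref{l2.2}(ii) and Lemma \ref{l4.1}, $\tilde\kappa(\hat w)\ge\tilde\kappa(w)\ge1/p$. Hence $g_{p\hat w}$ is superadditive. Put $A=sI_{n-4}\oplus A_0$ and $B=sI_{n-4}\oplus B_0$ with large $s$. These matrices have the same eigenvalues, and by Lemma \ref{l2.2}(i),
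\[
 \log\frac{\psi_{p\hat w}(A+B)}{\psi_{p\hat w}(A)}\le\frac{6\log L}L\bigl((n-4)\log2+5+\log L\bigr).
\]
The right-hand side tends to $0$ as $L\to+\infty$. Multiplying $A$ and $B$ by a common positive factor completes the proof, with the exponents $p\hat w$.
\end{proof}

\section{Examples of large order}

The ratio $R(w)$ in Section 4 is exponentially large in $L$. In high dimensions much smaller ratios suffice. Throughout this section let $k\ge1$, $q=2^k$ and
\[
 \nu=2q^2-1,\qquad S=\{1,2,4,\ldots,q^2\}.
\]
Define $w\in(0,+\infty)^\nu$ by $w_j=1$ for $j\in S$ and $w_j=q^{-3}$ otherwise. Then $R(w)=q^3$.

\begin{pro}\label{p5.1}
We have $\tilde\mu(w)\ge\log2$.
\end{pro}

\begin{proof}
Consider a diagonal pair with diagonals $x,y$, and let $z=x+y$. Choose index sets $J_j$ and $J_j'$ of the $j$ largest entries of $x$ and $y$, respectively. Since $2q^2>\nu$, there is a smallest $m\in S$ with $J_m\cap J'_m\ne\emptyset$. For every $j$ we have $z_{[j]}\ge\max\{x_{[j]},y_{[j]}\}$.

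If $j\in S$ and $j<m$, then $J_j\cup J_j'$ has $2j$ elements, so $z_{[2j]}\ge\min\{x_{[j]},y_{[j]}\}$. Hence $x_{[j]}y_{[j]}\le z_{[j]}z_{[2j]}$, that is, $d_j\ge\log(z_{[j]}/z_{[2j]})$. An index in $J_m\cap J_m'$ shows that $z_{[1]}\ge2\min\{x_{[m]},y_{[m]}\}$, and hence $d_m\ge\log(2z_{[m]}/z_{[1]})$. The sum of these lower bounds telescopes to $\log2$.
\end{proof}

\begin{pro}\label{p5.2}
We have $\mu(w)\le20k/q$.
\end{pro}

\begin{proof}
As in the example of \cite{BH} mentioned in the introduction, we use the matrices
\[
 Y^\pm(s,t)=\frac12\begin{pmatrix}s&\pm\sqrt{st}\\\pm\sqrt{st}&t\end{pmatrix},\qquad s,t>0 .
\]
Their eigenvalues are $(s+t)/2$ and $0$, and their sum is $\diag(s,t)$. Put $s_l=2q-2^l$ for $0\le l\le k$. Then $s_k=q$, and $(2q+s_l)/2=s_{l-1}$ for $l\ge1$. Let $Z^\pm$ be the direct sum of the $1\times1$ matrix $(q)$ and, for each $l\in\{1,\ldots,k\}$,
\begin{itemize}
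\item $2^{k+1-l}$ copies of $Y^\pm(2q,s_l)$,
\item $2^{l-1}q-2^{k-l}$ copies of $Y^\pm(s_l,s_l)$.
\end{itemize}

The matrix $Z^++Z^-$ has the eigenvalue $2q$ with multiplicity $2q-1$, and the eigenvalue $s_l$ with multiplicity $2^lq$ for $1\le l\le k$. In particular, its order is $\nu$. The non-zero eigenvalues of $Z^\pm$ are $s_0=2q-1$ with multiplicity $q$, and $s_l$ with multiplicity $2^{l-1}q$ for $1\le l\le k$. Therefore
\begin{align*}
 \lambda_j(Z^++Z^-)&=2q,&\lambda_j(Z^\pm)&=2q-1&&\mbox{for } j\le q,\\
 \lambda_j(Z^++Z^-)&=s_l,&\lambda_j(Z^\pm)&=s_l&&\mbox{for } j=2^lq,\ 1\le l\le k .
\end{align*}

Take $A=Z^++I$ and $B=Z^-+I$, so that $a=b$. For the $2k+1$ indices $j\in S$ we have $\lambda_j(A)\ge q$ and $\lambda_j(A+B)\le\lambda_j(A)+2$, hence $a_j\le2/q$. For every $j$ we have $a_j\le\log(2q+2)\le k+1$. Thus
\[
 \langle w,a\rangle\le\frac{2(2k+1)}q+\frac{2q^2(k+1)}{q^3}\le\frac{10k}q .\qedhere
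\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{t1.4}]
The two propositions and \eqref{f3.4} give $\tilde\kappa(w)\ge(\log2)/(6k)$ and $\kappa(w)\le10k/(q\log2)$. Hence $\tilde\kappa(w)/\kappa(w)\ge q/(130k^2)$.

Let $Q=\min\{n^{1/2},R^{1/3}\}$. If $Q\ge4$, choose $k$ such that $Q/4<q\le Q/2$. Then $\nu\le n$, $q^3\le R$ and $k\le\log R$. So \eqref{f2.1} yields $K(n,R)\ge Q/(520(\log R)^2)$. If $Q<4$, the same inequality follows from $K(n,R)\ge1$.
\end{proof}

\section{The upper bound}

In Section 5 every interval $(M/2,M]$, $1\le M\le\nu$, contains an index $j$ with $d_j=O(\nu^{-1/2})$. The next proposition shows that this order cannot be improved, apart from a logarithmic factor. Its first step is the classical method of testing traces on subspaces in special position to the eigenvector flags, cf.~\cite{F}. The main work is the construction of a suitable subspace of small dimension.

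\begin{pro}\label{p6.1}
Let $\ell\ge5$, $\rho=e^{-\ell}$ and $\varepsilon=\sqrt\rho/(250\ell^3)$. For every pair of any order $n$ there is an $M\in\{1,\ldots,n\}$ such that $d_j>\varepsilon$ for all $j$ with $(1+\rho)M/2<j\le M$.
\end{pro}

\begin{proof}
Assume the contrary and put $S=\{j:d_j\le\varepsilon\}$. Then for every $M\in\{1,\ldots,n\}$ the number $f(M)=\max\{j\in S:j\le M\}$ exists, and
\begin{equation}\label{f6.1}
 2f(M)-M\ge\max\{1,\rho M\}.
\end{equation}
Let $\gamma_j=\lambda_j(A+B)$ for $j\le n$ and $\gamma_j=0$ for $j>n$. Set $\delta_M=\gamma_M-\gamma_{M+1}\ge0$ and
\[
 T(x)=\sum_{M=1}^n\delta_M\min\{x,M\},\qquad x\ge0 .
\]
The function $T$ is increasing, and $T(x)=\gamma_1+\ldots+\gamma_x$ for positive integers $x$.

\smallskip
\emph{Step 1: a trace inequality.} Write $P_V$ for the orthogonal projection onto a subspace $V$ of $\mathbb C^n\oplus\mathbb C^n$. Let $X$ be the $n\times2n$ matrix $(A^{1/2}\ \ B^{1/2})$, and let $\Gamma=X^*X$. The diagonal blocks of $\Gamma$ are $A$ and $B$. Since $XX^*=A+B$, the spectral theorem gives
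\[
 \Gamma=\sum_{M=1}^n\delta_M(I-P_{G_M})
\]
with subspaces $G_1\supset\ldots\supset G_n$, where $G_M$ has codimension $M$.

Call a subspace \emph{split} if it has the form $W'\oplus W''$ with $W',W''\subseteq\mathbb C^n$. Fix orthonormal eigenbases $(\xi_i)$ of $A$ and $(\zeta_i)$ of $B$, ordered by decreasing eigenvalues. Let $F_j$ be the split subspace of dimension $2j$ spanned by the vectors $(\xi_i,0)$ and $(0,\zeta_i)$, $i\le j$. We claim that
\[
 A\oplus B\ge(1-\varepsilon)\sum_{M=1}^n\delta_MP_{F_{f(M)}} .
\]
Indeed, the sum multiplies $(\xi_i,0)$ by $\gamma_j$, where $j$ is the least element of $S$ with $j\ge i$, and by $0$ if there is no such element. In the first case $\lambda_i(A)\ge\lambda_j(A)\ge e^{-\varepsilon}\gamma_j\ge(1-\varepsilon)\gamma_j$. The same argument applies to $(0,\zeta_i)$.

For a subspace $W$ define
\[
 e_M(W)=\dim(W\cap F_{f(M)})+\dim(W\cap G_M)-\dim W .
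\]
If $W$ is split, then $\tr(P_W\Gamma)=\tr(P_W(A\oplus B))$. Using $\tr(P_WP_V)\ge\dim(W\cap V)$ on both sides, we obtain
\[
 (1-\varepsilon)\sum_M\delta_M\dim(W\cap F_{f(M)})\le\sum_M\delta_M\bigl(\dim W-\dim(W\cap G_M)\bigr).
\]
Since $\dim(W\cap F_{f(M)})\le\min\{\dim W,2M\}$, every split subspace satisfies
\begin{equation}\label{f6.2}
 \sum_{M=1}^n\delta_M\,e_M(W)\le2\varepsilon\,T\bigl(\tfrac12\dim W\bigr).
\end{equation}
We record three consequences of the definition of $e_M$.
\begin{itemize}
\item[(a)] Always $e_M(W)\ge-\dim W$. If $W\subseteq F_{f(M)}$, then $e_M(W)\ge0$.
\item[(b)] If $W\supseteq F_{f(M)}$, then $e_M(W)\ge2f(M)-M$.
\item[(c)] We have $e_M(W)=\dim(W\cap G_M)-\dim\bigl((W+F_{f(M)})/F_{f(M)}\bigr)$. So $e_M(W)$ does not decrease when vectors of $F_{f(M)}$ are adjoined to $W$.
\end{itemize}

\smallskip
\emph{Step 2: choice of a scale.} Let $N$ maximize $T(x)x^{1/\ell-1}$ over the positive integers. Then $N\le n$. Multiplying $A$ and $B$ by a common factor we may assume $T(N)=N$, so that $T(x)\le x(N/x)^{1/\ell}$ for all positive integers $x$. As $\rho^{-1/(2\ell)}=\sqrt e$, it follows that
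\begin{equation}\label{f6.3}
 T(x)\le2x\quad\mbox{for all integers }x\ge\sqrt\rho\,N .
\end{equation}
Moreover, $T(N+1)\le N(1+1/N)^{1-1/\ell}\le N+1-1/\ell$. Hence $\gamma_{N+1}\le1-1/\ell$ and
\begin{equation}\label{f6.4}
 \sum_{M=1}^NM\delta_M=T(N)-N\gamma_{N+1}\ge N/\ell .
\end{equation}
Put $\tau=\max\{\rho,1/N\}$ and $m=\lceil\sqrt\tau\,N\rceil$. Then $1\le\tau N\le m\le N$ and $m\le2\sqrt\tau\,N$. By \eqref{f6.1},
\begin{equation}\label{f6.5}
 2f(M)-M\ge\lceil\tau M\rceil\quad\mbox{for }M\le N .
\end{equation}

Call $M$ \emph{exceptional} if $m<M\le N$ and $2f(M)-M>M/\ell$. For an integer $x\in[m,N]$ apply \eqref{f6.2} to $W=F_{f(x)}$. By (a), (b) and \eqref{f6.3},
\[
 \sum_{M\le x}(2f(M)-M)\delta_M\le4\varepsilon x .
\]
So the sum of $\delta_M$ over the exceptional $M\in(x/2,x]$ is at most $8\varepsilon\ell$. The interval $(m,N]$ is covered by $\lceil\log_2(N/m)\rceil$ such intervals, namely those with $x=\min\{2^im,N\}$. Their number is at most $1+\ell/(2\log2)\le\ell$. Thus
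\begin{equation}\label{f6.6}
 \sum_{M\ {\rm exceptional}}\delta_M\le8\varepsilon\ell^2 .
\end{equation}

\smallskip
\emph{Step 3: a small subspace.} We construct a split subspace $W$ with $\dim W\le14m$ such that
\begin{equation}\label{f6.7}
 e_M(W)\ge\begin{cases}\tau M&\mbox{if $M\le N$ is not exceptional},\\0&\mbox{if }M>N.\end{cases}
\end{equation}

Consider the non-exceptional $M\le N$ with $f(M)>m$. Let $j_1>\ldots>j_p$ be the values taken by $f$ on them, where $p=0$ is allowed. Let $M_i$ be the largest of these $M$ with $f(M)=j_i$. Then $M_{i+1}<j_i\le\beta M_i$, where $\beta=(1+1/\ell)/2\le3/5<e^{-1/2}$. If $p\ge1$, we conclude that $\sqrt\tau\,N\le j_p\le\beta^pN$. Since $\tau\ge e^{-\ell}$, this gives first $p\le\ell$ and then
\begin{equation}\label{f6.8}
 2^p\le(1+1/\ell)^p/\sqrt\tau\le3/\sqrt\tau .
\end{equation}
This is also true for $p=0$.

Starting from $V_0=W_0=\{0\}$, we define increasing subspaces $V_i$ and increasing split subspaces $W_i$, $1\le i\le p$, with
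\[
 V_i\subseteq W_i\cap G_{M_i},\qquad\dim W_i\le2\dim V_i .
\]
At stage $i$ write $F=F_{j_i}$ and $t=\dim((W_{i-1}+F)/F)$, so that $t\le2\dim V_{i-1}$. The space $(W_{i-1}+F)\cap G_{M_i}$ contains $V_{i-1}$, because the spaces $G_{M_i}$ increase with $i$. By \eqref{f6.5} its dimension is at least $t+2j_i-M_i\ge t+\lceil\tau M_i\rceil$. Choose in it a subspace $V_i\supseteq V_{i-1}$ with
\[
 \dim V_i=\max\{\dim V_{i-1},\ t+\lceil\tau M_i\rceil\}.
\]
Extend a basis of $V_{i-1}$ to a basis of $V_i$. Write each new basis vector as $u+(\xi,\zeta)$ with $u\in W_{i-1}$ and $(\xi,\zeta)\in F$. Obtain $W_i$ from $W_{i-1}$ by adjoining all the resulting vectors $(\xi,0)$ and $(0,\zeta)$, which lie in $F$. Then $W_i$ is split, contains $V_i$, and has dimension at most $2\dim V_i$. Since $W_i+F=W_{i-1}+F$, property (c) gives
\begin{equation}\label{f6.9}
 e_{M_i}(W_i)\ge\dim V_i-t\ge\tau M_i .
\end{equation}

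As $\tau N\ge1$, we have $\dim V_i\le2\dim V_{i-1}+2\tau N$. By \eqref{f6.8} it follows that $\dim V_p\le2^{p+1}\tau N\le6m$. So $W=W_p+F_m$ is split and has dimension at most $14m$.

It remains to check \eqref{f6.7}. If $f(M)\le m$, use (b) together with \eqref{f6.5} or \eqref{f6.1}. If $f(M)>m$ and $M>N$, then $W\subseteq F_{f(M)}$ and (a) applies. In the remaining case $f(M)=j_i$ and $M\le M_i$ for some $i$. Then $G_M\supseteq G_{M_i}$, and all vectors adjoined after stage $i$ lie in $F_{j_i}$. Hence $e_M(W)\ge e_{M_i}(W)\ge e_{M_i}(W_i)\ge\tau M$ by (c) and \eqref{f6.9}.

\smallskip
\emph{Step 4: conclusion.} For exceptional $M$, property (a) and $\tau N\le m$ give $e_M(W)\ge\tau M-15m$. Insert this and \eqref{f6.7} into \eqref{f6.2}. With \eqref{f6.4}, \eqref{f6.6} and \eqref{f6.3} we obtain
\[
 \frac{\tau N}\ell\le15m\cdot8\varepsilon\ell^2+2\varepsilon T(7m)\le122\,m\varepsilon\ell^2\le244\sqrt\tau\,N\varepsilon\ell^2 .
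\]
Thus $\sqrt\rho\le\sqrt\tau\le244\,\varepsilon\ell^3$, contrary to the choice of $\varepsilon$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{t1.4}]
Let $w$ have $\nu\le n$ entries, normalized by $1\le w_j\le R$. Put $Q=\min\{n^{1/2},R^{1/3}\}$ and $\ell=5+2\log Q$. The parameters of Proposition \ref{p6.1} are then
\[
 \rho=e^{-5}Q^{-2},\qquad1/\varepsilon=250\,e^{5/2}Q\ell^3 .
\]

Fix a pair of order $\nu$, with vector $d$. Apply Proposition \ref{p6.1}, remove the first $M$ indices by Lemma \ref{l2.2}(ii), and repeat. This divides $\{1,\ldots,\nu\}$ into consecutive intervals $\{k+1,\ldots,k+M\}$ such that
\begin{equation}\label{f6.10}
 d_{k+j}>\varepsilon\quad\mbox{for }(1+\rho)M/2<j\le M .
\end{equation}

For an interval of length $M$ take the diagonal pair $(D,I-D)$. Here $D$ has $\lfloor M/2\rfloor$ entries $1-1/(2R)$, equally many entries $1/(2R)$, and one entry $1/2$ if $M$ is odd. Join these pairs by Lemma \ref{l2.2}(i). On each interval, the vector $\hat d$ of the resulting diagonal pair satisfies
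\[
 \hat d_{k+j}\le2/R\quad\mbox{for }j\le M/2,\qquad\hat d_{k+j}\le2\log(2R)\quad\mbox{for all }j\le M .
\]
By \eqref{f6.10}, the indices with $j>(1+\rho)M/2$ have total weight at most $\langle w,d\rangle/\varepsilon$. Each interval contains at most $\lfloor\rho M\rfloor$ indices with $M/2<j\le(1+\rho)M/2$. If $Q=n^{1/2}$, there are none of these. If $Q=R^{1/3}$, their total weight is at most $\rho R\nu\le Q\nu$. In both cases
\[
 \tilde\mu(w)\le\langle w,\hat d\rangle\le2\nu+2\log(2R)\bigl(Q\nu+\langle w,d\rangle/\varepsilon\bigr).
\]

By \eqref{f3.1} we have $\nu\le\langle w,d\rangle$. Moreover, $\ell\le5+\log R$ and $R\ge2$. Taking the infimum over all pairs, we get $\tilde\mu(w)\le c\,Q(\log R)^4\mu(w)$ with an absolute constant $c$. Finally, \eqref{f3.4} gives
\[
 \frac{\tilde\kappa(w)}{\kappa(w)}\le\frac{3+\log R}{2\log2}\cdot\frac{\tilde\mu(w)}{\mu(w)}\le c_2\,Q(\log R)^5 ,
\]
and \eqref{f2.1} completes the proof.
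\end{proof}

\section{Prediction of sums of stationary sequences}

Fix a non-empty observation set $\mathcal O\subseteq\mathbb Z\setminus\{0\}$. Let $\mathbf X=(X(s))_{s\in\mathbb Z}$ be an $n$-variate weakly stationary sequence. Its prediction error matrix $\Delta_{\mathbf X}$ is the infimum, in Loewner's order, of the Gram matrices of the vectors $X(0)-\sum_{s\in\mathcal O}A_sX(s)$. Here the sums are finite and the $A_s$ are $n\times n$ matrices, cf.~\cite[Section 6]{FKL}. Two sequences are called orthogonal if their time domains are orthogonal.

\begin{pro}\label{p7.1}
The inequality
\begin{equation}\label{f7.1}
 \psi_w(\Delta_{\mathbf X+\mathbf Y})\ge\psi_w(\Delta_{\mathbf X})+\psi_w(\Delta_{\mathbf Y})
\end{equation}
holds for all orthogonal $\mathbf X,\mathbf Y$ if and only if $\psi_w$ is superadditive. It holds for all orthogonal $\mathbf X,\mathbf Y$ with diagonal spectral measures if and only if $g_w$ is superadditive.
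\end{pro}

\begin{proof}
For fixed coefficients $A_s$, the Gram matrix belonging to $\mathbf X+\mathbf Y$ is the sum of those belonging to $\mathbf X$ and $\mathbf Y$. Hence $\Delta_{\mathbf X+\mathbf Y}\ge\Delta_{\mathbf X}+\Delta_{\mathbf Y}$. If the spectral measure is diagonal, the component sequences are mutually orthogonal, so the prediction error matrix is diagonal. Since $\psi_w$ is increasing in Loewner's order, superadditivity is sufficient in both cases. For necessity take orthogonal white noises with covariance matrices $A$ and $B$. Then \eqref{f7.1} becomes \eqref{f1.1}.
\end{proof}

Thus, for $n\le3$ or for monotone exponents, Theorems \ref{t1.1} and \ref{t1.2} list all valid inequalities of the form \eqref{f7.1}. For every $n\ge4$ and every $\mathcal O$, Theorem \ref{t1.3} gives such an inequality that holds for all orthogonal sequences with diagonal spectral measures, but fails for two orthogonal white noises with suitable covariance matrices.

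\end{document}
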